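# On Reaching the Service Capacity Region of a Linear Code Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** The service capacity region of a coded storage system is the set of demands it can support when the whole demand is known before any request is placed. We ask how much of the region can be reached when requests arrive one at a time, stay in the system, and cannot be moved. For every scalar linear code on $K$ files, a weighted waterfilling algorithm reaches the region scaled down by a factor $(1+o(1))\ln K$, provided that a request may be split among recovering sets. The factor depends neither on the number of nodes nor on the field. If each node carries a fixed number $c$ of indivisible requests, the algorithm overloads a node by a factor of at most $(1+o(1))\ln K/(c\ln(1+1/c))$. We construct linear codes on which no deterministic algorithm improves either leading constant. For systematic MDS codes and divisible requests, the worst-case factor is exactly $5-2\sqrt3$. Waterfilling without weights can lose a factor close to $K-1$, and if files are cut into chunks, a loss of order $\sqrt K$ can be unavoidable.

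## I. Introduction

A file in an erasure coded system can be read from several different sets of nodes. Aktaş et al. [1] measured the benefit of this freedom by the *service capacity region*, the set of request rates for the $K$ files that the $N$ nodes can carry. They described the region for simplex codes and for systematic MDS codes of rate at most $1/2$. For MDS codes they gave an optimal *waterfilling* algorithm, which fills the systematic nodes and then pours the remaining demand onto the least-loaded nodes. Related greedy rules have since been studied for locally recoverable codes [2], partly systematic MDS codes [3] and Hamming codes [4]. Extending waterfilling to other codes is proposed as a research direction in [2].

Waterfilling never takes back a request that it has placed. This suits long downloads and streams, which are costly to move. However, its first step uses the final demand for every file. During a surge, the system does not yet know which idle systematic nodes will soon be needed for their own files. We therefore ask: *how much of the service capacity region can be filled if the demand is revealed while it is being poured?*

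To our knowledge, this question has not been studied. Asynchronous batch codes [5] also serve new requests without disturbing current ones, but the aim there is to construct codes for a given batch size. The closest results come from online load balancing. The exponential pricing method of Aspnes et al. [6] applies to any family of recovering sets and loses a factor $O(\log N)$. Azar, Naor and Rom [7] showed that this order is necessary for general set systems. For codes, though, $N$ may be exponential in $K$, as it is for the simplex code, or larger still. The bound then says no more than the trivial factor $K$.

We show that for scalar linear codes the number of nodes can be removed from the bound, and we find the worst-case loss with its leading constant. It is $(1+o(1))\ln K$ for divisible requests. It is $(1+o(1))\log_2K$ for deterministic algorithms when one request fills a node, with a matching pair of bounds for every fixed number of requests per node.

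Our algorithm uses the exponential prices of [6], with two changes. Prices are weighted by the most evenly spread distribution on information sets, and a node is closed once its load reaches a fixed level. The main step is to prove that closed nodes can be replaced by open ones at almost no cost.

*Organization:* Section II defines the online factor of a code, and Section III examines the small systems of [1]. Section IV treats systematic MDS codes. Section V contains the main results: the failure of unweighted waterfilling, the lower bound, and the matching algorithm. Section VI shows that the logarithmic bound does not survive if files are cut into chunks.

## II. Problem Formulation

The files $f_1,\dots,f_K$ are elements of a finite field $\mathbb F$. In a *(scalar) linear code*, node $v\in\{1,\dots,N\}$ stores the combination of the files with a nonzero coefficient vector $g_v\in\mathbb F^K$, and these vectors span $\mathbb F^K$. A *recovering set* of $f_i$ is a minimal set of nodes whose vectors span the $i$th unit vector. An *information set* is a set of $K$ nodes whose vectors form a basis.

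We normalize the service rate of each node to $1$. As in [1], the service capacity region $\mathcal S$ consists of the vectors $\lambda$ for which there are rates $\lambda_{i,R}\ge0$, one for each file $f_i$ and each of its recovering sets $R$, such that
$$\sum_R\lambda_{i,R}=\lambda_i\quad\text{for all } i,\qquad \sum_i\sum_{R\ni v}\lambda_{i,R}\le1\quad\text{for all } v. \tag{1}$$
The second sum is the *load* of node $v$. We sometimes send requests to a set that merely contains a recovering set. This can only overstate the loads.

**Definition 1 (Online Factor).** A *request* consists of a file and a positive rate. A finite sequence of requests is *admissible* if its vector of total rates lies in $\mathcal S$. An *online algorithm* is deterministic, knows the code, and splits each request among recovering sets before it sees the next one. Requests never leave and are never moved. The *online factor* $\rho$ of the code is the infimum of the numbers $L$ such that some online algorithm keeps all loads at most $L$ on every admissible sequence.

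For $\epsilon=1/c$ with $c$ a positive integer, $\rho_\epsilon$ is defined in the same way, except that every request has rate $\epsilon$ and the algorithm must send it to a single recovering set.

By scaling, $1/\rho$ is the supremum of the numbers $\alpha$ for which $\alpha\mathcal S$ can be served online without overload. The quantity $\rho_\epsilon$ corresponds to the bandwidth model of [2], in which a node carries $c$ streams.

Every code has $1\le\rho\le K$. For the upper bound, split the requests for each file in the proportions that maximize its rate when it is requested alone. Each file then contributes load at most $1$ to each node.

## III. Examples of Online Factors

### A. Repetition and Simplex Coding

For a repetition code, splitting each request evenly among the replicas gives $\rho=1$.

The binary simplex code has region $\sum_i\lambda_i\le2^{K-1}$ [1], and each file has $2^{K-1}$ disjoint recovering sets. An even split again gives $\rho=1$.

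### B. MDS Coding

Consider the $(4,2)$ MDS code $(a,\,b,\,a+b,\,a+2b)$. Its region contains $(2,1)$ and $(5/2,0)$ [1]. Suppose that an algorithm keeps all loads at most $L$. Request $a$ at rate $2$, and let $y$ be the rate that the algorithm sends to recovering sets containing node $b$. We compare two continuations.

*Case 1 ($b$ is requested at rate $1$):* Give the nodes weights $(1,1,\frac12,\frac12)$. Every recovering set has weight at least $1$, and those counted by $y$ have weight $\frac32$. Hence $3L\ge3+y/2$.

*Case 2 ($a$ is requested at a further rate $\frac12$):* Give the nodes weights $(1,0,\frac12,\frac12)$. A recovering set of $a$ has weight $\frac12$ if it contains node $b$, and weight $1$ otherwise. Hence $2L\ge2-y/2+1/4$.

Adding the two inequalities gives $\rho\ge21/20$. Even this small region cannot be reached online.

### C. Hybrid Coding

Consider $(a,\,a,\,b,\,a+b)$. Every recovering set contains a systematic node, so $\lambda_a+\lambda_b\le3$. Every recovering set of $b$ contains node $b$ or node $a+b$, so $\lambda_b\le2$.

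Treat the two copies of $a$ as one node of capacity $2$. Send the first two units of demand for $a$, and the first unit for $b$, to their systematic nodes. Serve any excess from $a+b$ and the systematic node of the other file. At most one file has an excess, and the two inequalities show that no node is overloaded. Thus $\rho=1$.

## IV. $(N,K)$ Systematic MDS Coded Systems

Let $N>K\ge2$. The recovering sets of a file are its systematic node and all $K$-sets of other nodes. Put
$$P=N-K,\qquad E=\frac{N-1}{K},\qquad \beta=\max(\beta_1,\beta_2),$$
where
$$\beta_1=\frac{K-1}{N+K-1},\qquad \beta_2=\begin{cases}\dfrac{K-P}{2K-P-1}\,E& \text{if } P<K,\\[2mm] 0&\text{otherwise.}\end{cases}$$
We have $E\ge1$ and $\beta_1<1/2$. If $P<K$, then $E<2$ and the fraction in $\beta_2$ is at most $1/2$. Therefore $\beta<1$ and $\beta\le E/2$.

### A. Lower Bound on the Online Factor

**Theorem 1.** *If $K\ge3$ and $P>\lceil\sqrt K\rceil$, then $\rho\ge1+\beta-6/\sqrt K$.*

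*Proof.* Suppose that an algorithm keeps all loads at most $1+x$. Since $\beta<1$, we may assume that $x\le1$. Let $s=\lceil\sqrt K\rceil$.

First request $f_1$ at rate $1+E-s/K$. Then choose the $s$ most loaded of the other systematic nodes, and request each of their files at rate $1$. This sequence is admissible. Indeed, the $s+1$ systematic nodes involved can serve one unit each, and the rest of the demand for $f_1$ can be spread uniformly over the $K$-sets of the remaining $N-1-s\ge K$ nodes.

Let $y$ be the part of the first request that the algorithm sends to $K$-sets, so that $y\ge E-s/K-x$. Let $\sigma$ be the resulting average load of the other $K-1$ systematic nodes. The parity nodes carry at most $P(1+x)$ in total, and also at most $Py$. Hence
$$(K-1)\sigma\ge Ky-P(1+x),\qquad (K-1)\sigma\ge(K-P)y. \tag{2}$$

At least $s(\sigma-x)$ of the later demand does not fit on its systematic nodes and must go to $K$-sets. The total load is at most $2N$, so $Ks(\sigma-x)\le2N$. This gives
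$$(K-1)\sigma\le(K-1)x+2N/s.$$
Combining this with the first inequality in (2), we obtain
$$(N+K-1)x\ge K-1-s-2N/s,$$
so $x\ge\beta_1-s/K-2/s$. If $P<K$, the second inequality in (2) gives
$$(2K-P-1)x\ge(K-P)E-s-2N/s.$$
Here $2K-P-1\ge K$ and $N<2K$, so $x\ge\beta_2-s/K-4/s$. Finally, $s/K+4/s\le6/\sqrt K$. ∎

### B. An Algorithm That Approaches the Bound

The proof suggests reserving one unit of each systematic node for its own file, even while that file is idle.

**Theorem 2.** *Every systematic $(N,K)$ MDS code with $N>K\ge2$ has $\rho\le1+\beta$.*

*Proof.* The outer bound of [1, Theorem 1] states that every $\lambda\in\mathcal S$ satisfies
$$\sum_i\left(\min(\lambda_i,1)+K(\lambda_i-1)^+\right)\le N.$$
Call $\sum_i(\lambda_i-1)^+$ the *excess*. If it is positive, then some $\lambda_i$ exceeds $1$, so the excess is at most $E$.

Send the first unit of demand for each file to its systematic node. Also send the first $\beta$ units of excess, counted over all files together, to the respective systematic nodes. If no further excess arrives, we are done. Otherwise let $a_i$ be the part of these $\beta$ units that belongs to $f_i$. The remaining excess is at most $y=E-\beta$, and $y\ge\beta$.

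Give systematic node $i$ the budget $r_i=\beta-a_i$, and each parity node the budget $1+\beta$. Then
$$\sum_v\min(r_v,y)=(K-1)\beta+P\min(1+\beta,y)\ge Ky.$$
When the minimum is $1+\beta$, the inequality is equivalent to $\beta\ge\beta_1$. When it is $y$, the inequality is immediate for $P\ge K$ and equivalent to $\beta\ge\beta_2$ for $P<K$.

We can therefore choose numbers $0\le q_v\le\min(r_v/y,1)$ with sum $K$. Any vector in $[0,1]^N$ with sum $K$ is a convex combination of indicator vectors of $K$-sets. Split all further excess according to such a combination for $q$. This adds at most $yq_v\le r_v$ to node $v$, so no load exceeds $1+\beta$. ∎

**Corollary 1.** *The supremum of $\rho$ over all systematic MDS codes is $5-2\sqrt3\approx1.536$.*

*Proof.* If $K=1$ or $N=K$, then $\rho=1$. Otherwise $\beta_1<1/2<4-2\sqrt3$. For $P<K$, the fraction in $\beta_2$ is at most $1/2$, so
$$\beta_2\le\frac{K-P+1}{2K-P+1}\,E=\frac{E(2-E)}{3-E}=4-(3-E)-\frac{3}{3-E}\le4-2\sqrt3 .$$
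Theorem 2 gives the upper bound. If $K\to\infty$ with $N/K\to3-\sqrt3$, then $\beta_2\to4-2\sqrt3$, and Theorem 1 gives the lower bound. ∎

**Remark 1.** If $K\to\infty$ at a fixed code rate $R\le1/2$, the two theorems give $\rho\to1+R/(1+R)$. At rate $1/2$, the region must be scaled by $3/4$ in the limit.

## V. General Linear Coded Systems

### A. Unweighted Waterfilling Can Lose a Factor $K-1$

For a general code, the second step of waterfilling becomes the *least-load rule*: send each small request to a recovering set whose most loaded node is as lightly loaded as possible. This rule can be almost as bad as the trivial bound of Section II.

**Theorem 3.** *For every $K\ge2$ and $\alpha>0$, there is a linear code with the following property. For all small enough $\epsilon=1/c$, there is an admissible sequence of requests of rate $\epsilon$ on which the least-load rule, with any tie-breaking, creates a load of at least $K-1-\alpha$. None of the requested files has a systematic node.*

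*Proof.* Take a large integer $r\ge K^2$ and $\epsilon\le1/r$, and put $n_t=r^{K-t+1}$. For $1\le t\le K$, *level* $t$ consists of $n_t$ nodes storing
$$f_1+xf_2+\dots+x^{t-1}f_t$$
for distinct nonzero elements $x$ of a large field. This code has three properties:

- Any $t$ nodes of level $t$ determine $f_1,\dots,f_t$.
- One node from each of the levels $1,\dots,t$ also determines these files.
- Every recovering set of $f_t$ contains a node of level at least $t$.

In phase $t=2,\dots,K$, request $f_t$ at total rate $n_t-n_{t+1}$. Serving $f_t$ from a uniformly chosen node in each of the levels $1,\dots,t$ shows that the sequence is admissible.

Let $M_t$ be the maximum load after phase $t$, with $M_1=0$. We claim that at this time each level $s>t$ has fewer than $s$ nodes with load below $M_t-\epsilon$. This is clear for $t=1$. For $t\ge2$, consider the request that first created load $M_t$. It went to a set whose maximum load was $M_t-\epsilon$, and $s$ nodes of level $s$ with smaller loads would have offered a better set. Loads never decrease, so the claim follows.

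The levels $s>t$ contain between $r$ and $n_{t+1}/(1-1/r)$ nodes in total. By the claim, their average load after phase $t$ is at least $(1-K^2/r)M_t-\epsilon$. Phase $t+1$ adds at least $n_{t+1}(1-1/r)$ to their total load. Hence
$$M_{t+1}\ge(1-K^2/r)M_t-1/r+(1-1/r)^2 .$$
For large $r$, this gives $M_K\ge K-1-\alpha$. ∎

### B. Lower Bound for All Algorithms

We begin with a game on $m$ machines. A job has a rate and a set of allowed machines, and an online algorithm must place it within that set. The adversaries below follow those of [7] and [8].

**Lemma 1.** *Let $m\ge2$. An adversary can issue jobs so that the algorithm puts load at least $G$ on some machine, while the same jobs fit, without splitting, on the other $m-1$ machines with loads at most $1$. For divisible jobs we can take $G=\ln m-1$. For indivisible jobs of rate $\epsilon=1/c$ we can take*
$$G=\frac{\epsilon\,\ln(m/(c+1))}{\ln(1+\epsilon)}.$$

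*Proof.* The adversary keeps a set of live machines, initially all of them, and allows each new job exactly on the live machines. It plays rounds until one machine is left. Let $n\ge2$ be the number of live machines at the start of a round.

For divisible jobs, it issues one job of rate $1$ and then discards a least-loaded live machine. The job fits on that machine. The average live load rises by at least $1/n$, so the last machine has load at least $\sum_{n=2}^m1/n\ge\ln m-1$.

For indivisible jobs, it issues $n'=\lfloor nc/(c+1)\rfloor$ jobs and keeps the $n'$ most loaded live machines. Note that $1\le n'<n$. The jobs fit on the discarded machines because $n'\le c(n-n')$.

We claim that after $t$ rounds the live machines hold at least $t$ jobs on average. Assume this for $t$, and play one more round. If every surviving machine holds at least $t+1$ jobs, we are done. Otherwise every newly discarded machine holds at most $t$, so the survivors hold at least $nt+n'-(n-n')t=n'(t+1)$ jobs. This proves the claim.

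Finally, $n'+c\ge(n+c)/(1+\epsilon)$ in every round. The number $T$ of rounds therefore satisfies $(1+\epsilon)^T\ge(m+c)/(1+c)$, and the last machine has load at least $\epsilon T\ge G$. ∎

A direct translation into a code would use a file for each of the exponentially many sets of machines. We instead keep $m$ small and play the game repeatedly down a tree.

**Theorem 4 (Lower Bound).** *As $K\to\infty$, there are linear codes with $K$ files and code rate $1-o(1)$, over fields of size $K^{o(1)}$, for which*
$$\rho\ge(1-o(1))\ln K,\qquad\text{and}\qquad \rho_\epsilon\ge(1-o(1))\frac{\epsilon\ln K}{\ln(1+\epsilon)}\quad\text{for every fixed }\epsilon=1/c .$$

*Proof.* *The code.* Take a complete $m$-ary tree of depth $h$. For every internal vertex $u$ and every nonempty set $A$ of its children, introduce a file $f_{u,A}$. All other files are *fillers*, which will not be requested.

For each child $u'\in A$, write $f_{u,A}$ as a sum of *shares*, one for each leaf in the subtree of $u'$. All but one of these shares are new filler files. The remaining one is $f_{u,A}$ minus their sum. Each leaf receives $d=h2^{m-1}$ shares in total.

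Let $B=md$, and choose distinct field elements $\alpha_1,\dots,\alpha_B$. At each leaf, call the shares $y_0,\dots,y_{d-1}$, and introduce further fillers $y_d,\dots,y_{B-1}$ that occur at this leaf only. The leaf has $B$ storage nodes, whose contents $x_1,\dots,x_B$ are the unique solution of
$$\sum_{j=1}^B\alpha_j^kx_j=y_k,\qquad0\le k<B. \tag{3}$$
This is a linear code on $N_0=m^hB$ nodes, and all its files are recoverable. The number of files therefore lies between $(1-1/m)N_0$ and $N_0$.

*Its recovering sets.* For any $u'\in A$, the nodes in the subtree of $u'$ determine $f_{u,A}$. We claim a near converse: for every recovering set $R$ of $f_{u,A}$, there is a child $u'\in A$ such that $R$ contains at least $(1-1/m)B$ nodes of every leaf in the subtree of $u'$.

Write $f_{u,A}$ as a linear combination of the nodes in $R$. At each leaf, the coefficients are $Q(\alpha_1),\dots,Q(\alpha_B)$ for a unique polynomial $Q=\sum_{k<B}Q_kX^k$. By (3), the leaf contributes $\sum_kQ_ky_k$. Its private fillers cannot cancel elsewhere, so $\deg Q<d$.

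The fillers used as shares must cancel too. Hence, for each $u'\in A$, all shares of $f_{u,A}$ in the subtree of $u'$ have the same coefficient. These common coefficients sum to $1$ over $u'\in A$, so one of them is nonzero. At every leaf of the corresponding subtree, $Q$ is nonzero and has fewer than $d=B/m$ roots. This proves the claim.

*The requests.* Play the game of Lemma 1 at the root $u$, with its children as machines. A job allowed on $A$ becomes a request for $f_{u,A}$. Whenever the algorithm uses a recovering set, charge that rate to a child given by the claim. The game ends with a child that has been charged at least $G$, while all requests so far fit in the subtrees of its siblings. Move to this child and start a new game.

After $h$ games we reach a leaf. The whole sequence is admissible, because different games fit in disjoint subtrees. A total rate of at least $hG$ has been charged along the path to the leaf, and all of it uses at least a fraction $1-1/m$ of the leaf's nodes. Some node therefore has load at least $(1-1/m)hG$.

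*The parameters.* Given $K$, take $m=\lfloor\sqrt{\ln K}\rfloor$ and the largest $h$ with $N_0\le K$. Then $\ln B=O(\sqrt{\ln K})$, so a field of size $K^{o(1)}$ suffices, and $h\ln m=(1-o(1))\ln K$. Add uncoded files, each on its own node, until there are exactly $K$ files. The code rate is at least $1-1/m$. The two values of $G$ in Lemma 1 now give the two bounds. ∎

### C. Weighted Waterfilling Matches the Lower Bound

In Theorem 3, the least-load rule spends scarce nodes as freely as plentiful ones. We measure the scarcity of a node by how often it appears in an evenly spread random information set. The resulting vector is Fujishige's lexicographically optimal base [9]. For graphs it is Thorup's vector of ideal loads [10], a close relative of the inverse edge strengths of Benczúr and Karger [11]. We include the short proof of the property we need.

**Lemma 2.** *There is a random information set $I$ whose marginals $p_v=\Pr(v\in I)$ satisfy $\sum_vp_v=K$ and the following property. For every possible value of $I$ and every $v\notin I$, the vector $g_v$ is spanned by the nodes $u\in I$ with $p_u\le p_v$.*

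*Proof.* Choose a distribution that minimizes $\sum_vp_v^2$. Every information set has $K$ nodes, so $\sum_vp_v=K$.

Shifting a little probability to any information set $J$ cannot decrease the objective, so $\sum_{u\in J}p_u\ge\sum_up_u^2$. The expectation of $\sum_{u\in I}p_u$ equals the right-hand side. Thus every possible value of $I$ is an information set of minimum $p$-weight.

Expand $g_v$ in the basis $I$. If $u$ has a nonzero coefficient, then exchanging $u$ for $v$ gives another information set. Hence $p_u\le p_v$. ∎

Fix these weights, and write $p(Z)=\sum_{v\in Z}p_v$. The next lemma says that closing a set of small weight costs little, however many nodes the set contains.

**Lemma 3.** *Give the nodes prices $w_v\ge0$ with total $W$. Let $Z$ be a set of nodes with $p(Z)\le\delta<1$. Then every file $f_i$ has a recovering set disjoint from $Z$. If $D_i$ is the least total price of such a set, then*
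$$\sum_i\lambda_iD_i\le\frac{W}{1-\delta}\qquad\text{for all }\lambda\in\mathcal S .$$

*Proof.* By the union bound, $I$ avoids $Z$ with probability at least $1-\delta$. This proves the first assertion.

For $v\notin Z$, put $d_v=w_v$. For $v\in Z$, let $d_v$ be the least price of a set that avoids $Z$ and spans $g_v$. To bound it, condition on $I\cap Z=\emptyset$ and consider
$$I_v=\{u\in I:p_u\le p_v\}.$$
This set spans $g_v$ by Lemma 2. A node $u$ with $p_u>p_v$ never belongs to it. Any other node belongs to it with conditional probability at most $p_u/(1-\delta)\le p_v/(1-\delta)$. Taking the expected price of $I_v$, we get
$$d_v\le\frac{p_vW}{1-\delta}\qquad(v\in Z).$$

Now let $R$ be any recovering set of $f_i$. Replace each node of $R\cap Z$ by its cheapest substitute. The result avoids $Z$ and determines $f_i$, so $D_i\le\sum_{v\in R}d_v$. For an allocation satisfying (1), it follows that
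$$\sum_i\lambda_iD_i\le\sum_{i,R}\lambda_{i,R}\sum_{v\in R}d_v\le\sum_vd_v\le W+\frac{\delta W}{1-\delta}=\frac W{1-\delta}.$$
This is the required inequality. ∎

**Definition 2 (Weighted Waterfilling).** Suppose that all requests have rate at most $\epsilon$. Fix $0<\delta<1$, and put
$$\theta=\left(1+(1-\delta)^2\epsilon\right)^{1/\epsilon},\qquad L=\log_\theta(K/\delta^2).$$

- Let $\gamma_v$ be the current load of node $v$. The node is *open* if $\gamma_v<L$, and *closed* otherwise.
- The price of node $v$ is $w_v=p_v\theta^{\gamma_v}$.
- Send each request, unsplit, to a cheapest recovering set that consists of open nodes.

**Theorem 5.** *On every linear code and every admissible sequence of requests of rate at most $\epsilon$, weighted waterfilling places all requests and keeps all loads below $L+\epsilon$. Consequently, for every $0<\delta<1$,*
$$\rho\le\frac{\ln(K/\delta^2)}{(1-\delta)^2},\qquad \rho_\epsilon\le\epsilon+\frac{\epsilon\ln(K/\delta^2)}{\ln\left(1+(1-\delta)^2\epsilon\right)}. \tag{4}$$

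*Proof.* We prove by induction that each request can be placed and that the total price stays at most $K/\delta$. Initially the total price is $K$.

Suppose that the total price is $W\le K/\delta$ when request $t$ arrives, and let $Z$ be the set of closed nodes. Then
$$p(Z)\le W\theta^{-L}\le\delta .$$
By Lemma 3, the request can be placed. Let $D_i$ be as in that lemma, for the prices and closed nodes at this moment.

Consider any request $s\le t$, of rate $x_s$ for file $f_{i_s}$. Prices only rise, and the set of open nodes only shrinks. The set chosen for request $s$ therefore had price at most $D_{i_s}$ when it was chosen. By convexity, $\theta^{x}-1\le(1-\delta)^2x$ for $0\le x\le\epsilon$. Thus request $s$ raised the total price by at most $(1-\delta)^2x_sD_{i_s}$.

The total rates $\lambda$ of the first $t$ requests lie in $\mathcal S$. By Lemma 3, the total price after request $t$ is at most
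$$K+(1-\delta)^2\sum_i\lambda_iD_i\le K+(1-\delta)W\le K/\delta .$$
This completes the induction.

Only open nodes receive load, so all loads stay below $L+\epsilon$. This is the bound on $\rho_\epsilon$. A divisible request can be cut into pieces of rate at most $\epsilon$, and letting $\epsilon\to0$ gives the bound on $\rho$. ∎

Taking $\delta=1/\ln K$ in (4) and comparing with Theorem 4, we obtain the main result.

**Corollary 2.** *Every linear code on $K\ge3$ files, of any length and over any finite field, has $\rho\le\ln K+2\ln\ln K+O(1)$. As $K\to\infty$, the suprema over all linear codes on $K$ files satisfy*
$$\sup\rho=(1+o(1))\ln K,\qquad \sup\rho_{1/c}=(1+o(1))\frac{\ln K}{c\ln(1+1/c)}\quad\text{for every fixed }c\ge1 .$$

The case $c=1$ is the setting of batch codes [12]. Any list of requests that has pairwise disjoint recovering sets can be answered one request at a time, with at most $(1+o(1))\log_2K$ reads per node. The constant is optimal even for such lists, because the sequences in Theorem 4 fit without splitting.

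**Remark 2.** For an MDS code we have $p_v=K/N$, so the cheapest $K$-set consists of the $K$ least-loaded nodes, as in [1]. For the code of Theorem 3, one uniformly chosen node per level satisfies Lemma 2. This gives $p_v=1/n_t$ on level $t$, so the small levels are expensive from the start.

## VI. Effect of Cutting Files into Chunks

Lemma 2 uses the fact that each node stores a single linear combination of whole files. Suppose instead that nodes store uncoded chunks of files, with at most one file's worth of data per node. A recovering set is now a minimal set of nodes that holds all chunks of a file. We keep the access model (1), in which a request places its full rate on every node it contacts.

The logarithmic bound then fails. The argument adapts the idea behind lower bounds for online set cover [13].

**Theorem 6.** *For $K=m^2+m$ with $m\ge2$, there is such a placement of chunks with $\rho\ge m/2$.*

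*Proof.* Give each file a private node that stores a fraction $1-1/K$ of it. Add a *common* node for every function $\phi$ that selects an element $\phi(H)\in H$ from each $m$-subset $H$ of $\{1,\dots,K\}$. For $i\in H$, put $R_{H,i}=\{\phi:\phi(H)=i\}$.

Cut the remaining fraction $1/K$ of $f_i$ into chunks, one for each set $T$ of common nodes that meets every $R_{H,i}$ with $H\ni i$. Store that chunk on all nodes of $T$. No node holds more than one file's worth of data.

A set of common nodes misses one of these chunks exactly when its complement is such a set $T$, that is, exactly when it contains no $R_{H,i}$. So each recovering set of $f_i$ consists of its private node and some $R_{H,i}$. For fixed $H$ these sets are disjoint, so any $m$ files can be served at rate $1$ each.

Let $x_{H,i}$ be the rate that an algorithm has sent to $R_{H,i}$. Put $z_H=\max_{i\in H}x_{H,i}$ and $M=\sum_Hz_H$. Some common node has load $M$.

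Repeat the following step $m$ times. We have $\sum_i\sum_{H\ni i}z_H=mM$, and at least $m^2$ files have not been requested. One of them therefore satisfies $\sum_{H\ni i}z_H\le M/m$. Request it at rate $1$. Afterwards $\sum_{H\ni i}z_H\ge1$, so $M$ has risen by at least $1-M/m$.

Since $M$ never decreases, its final value satisfies $M\ge m(1-M/m)$. Thus $M\ge m/2$. ∎

## VII. Concluding Remarks

When requests accumulate and cannot be moved, part of the service capacity region may be out of reach. With divisible requests, nothing is lost for repetition and simplex codes, and the worst factor for systematic MDS codes is $5-2\sqrt3$. Over all scalar linear codes it is $(1+o(1))\ln K$, however many nodes there are.

Several questions remain. Weighted waterfilling needs a cheapest recovering set, which is a minimum-weight decoding problem, so we make no claim of efficiency for general codes. The fields in Theorem 4 grow with $K$, and we have not determined the leading constants over a fixed field. Our model also has no departures. It would be useful to know whether a factor $O(\log K)$ persists when requests may leave and each may be moved a few times.
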